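# Root-n Rates and Confidence Intervals for Heritability Estimation by Ensembling Debiased Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

HEDE (Song, Lin and Sur, 2024) estimates heritability in high-dimensional linear models by combining the debiased Lasso with the debiased ridge. It is known to be consistent, uniformly over its tuning parameters, under a conjectured singular value condition and a lower bound on the penalties. We prove the conjectured condition, remove the lower bound, and show that the uniform error is at most $n^{-1/2+o(1)}$ for designs with independent sub-Gaussian entries, including discrete genotypes. When no single effect dominates and the noise has a small Gaussian component, we obtain the exact uniform rate $n^{-1/2}$ and a central limit theorem with an explicit variance estimator. This yields confidence intervals that remain valid after adaptive tuning. The proofs rest on a leave-one-out analysis of the Lasso support and on Stein's method.

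## 1 Introduction

Narrow-sense heritability is the share of the variance of a trait that additive genetic effects explain. In genome-wide association studies it must be estimated from a number of markers that is comparable to the sample size. Random effects methods such as GCTA (Yang et al., 2011) place a distribution on the effects. Fixed effects methods leave the effects arbitrary and use the randomness of the genotypes. This paper concerns the second class.

For fixed effects estimators that are quadratic in the phenotype, inference is well developed (Dicker, 2014; Janson et al., 2017; Chen, 2022). Recently, Yan et al. (2026) obtained ridge-based intervals for a wide class of functionals under Gaussian designs. Estimators based on the Lasso can also exploit sparsity, but their theory is less complete in this regime. Bayati et al. (2013) proved consistency, and Bellec (2023) proved root-$n$ bounds for related risk and noise level estimates. Both works assume Gaussian designs.

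Song, Lin and Sur (2024), henceforth SLS, proposed HEDE, which ensembles the two approaches and tunes the ensemble from the data. Their main theorem establishes uniform consistency for sub-Gaussian designs. It provides neither a rate nor a standard error. It also needs two technical conditions. One bounds the singular values of all submatrices with $\gamma n$ columns from below, for every $\gamma<1$, and is left as a conjecture. The other requires the penalties to exceed a threshold that depends on the model.

We strengthen this theorem in three ways.

1. We remove both technical conditions and prove the uniform rate $n^{-1/2+o(1)}$.
2. Under an additional assumption on the signal and the noise, we prove the uniform rate $n^{-1/2}$ and a studentized central limit theorem for the tuned estimator.
3. We remove the further conditions that SLS need for correlated designs.

Section 2 describes the model, and Section 3 presents the estimator and its standard error. Section 4 states our results and relates them to earlier work. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

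## 2 Problem Setup

We observe $X\in\mathbb R^{n\times p}$ and
$$y=X\beta+\epsilon .$$
The effects $\beta$ are deterministic, the entries of $X$ are independent and standardized, and the entries of $\epsilon$ have variance $\sigma^2$. Write
$$\delta=p/n,\qquad Q=\|\beta\|^2,\qquad \sigma_y^2=Q+\sigma^2,\qquad h_n^2=Q/\sigma_y^2 .$$
The heritability of SLS is the limit of $h_n^2$. We center at $h_n^2$, so no limit has to exist.

## 3 Methodology

### 3.1 Debiasing and Ensembling

Let $\hat\beta_L$ and $\hat\beta_R$ minimize $\frac1{2n}\|y-Xb\|^2$ plus the penalties $\frac{\lambda_L}{\sqrt n}\|b\|_1$ and $\frac{\lambda_R}2\|b\|^2$, respectively. Let $V_L$ be the projection onto the orthogonal complement of the columns that the Lasso selects. Let $V_R=\lambda_R(XX^\top/n+\lambda_RI)^{-1}$. For $k\in\{L,R\}$ put
$$r_k=y-X\hat\beta_k,\qquad \zeta_k=\frac{\operatorname{tr}V_k}n,\qquad \hat\beta^d_k=\hat\beta_k+\frac{X^\top r_k}{n\zeta_k}.$$
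We show below that the selected columns are linearly independent with overwhelming probability. Then $n\zeta_L=n-\|\hat\beta_L\|_0$, as in SLS.

Fix any $0<\lambda_{\min}\le\lambda_{\max}<\infty$. The tuning parameter is
$$\omega=(\alpha_L,\lambda_L,\lambda_R)\in\Omega=[0,1]\times[\lambda_{\min},\lambda_{\max}]^2 .$$
With $\alpha_R=1-\alpha_L$, define
$$\hat\beta^d=\sum_k\alpha_k\hat\beta_k^d,\qquad u=\sum_k\frac{\alpha_k}{\zeta_k}r_k,\qquad \hat\tau_\omega^2=\frac{\|u\|^2}n,\qquad \hat Q_\omega=\|\hat\beta^d\|^2-\delta\hat\tau^2_\omega .$$
Let $\hat\sigma_y^2$ be the sample variance of $y$, and let $\check h^2_\omega=\hat Q_\omega/\hat\sigma_y^2$. The estimator $\hat h_\omega^2$ of SLS is $\check h_\omega^2$ clipped to $[0,1]$.

### 3.2 A Variance Estimator

Put $\hat d_k=\langle\hat\beta^d,\hat\beta_k\rangle-\hat Q$. We propose
$$\hat v_\omega=\frac1{\hat\sigma_y^4}\Big\{4\hat Q\hat\tau^2+2\delta\hat\tau^4+\frac4n\Big\|\sum_k\frac{\alpha_k\hat d_k}{\zeta_k}V_k\Big\|_F^2-8\check h^2\hat Q\,\frac{u^\top y}n+\check h^4\Big(\frac1n\sum_iy_i^4-\hat\sigma_y^4\Big)\Big\}.\tag{1}$$
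The corresponding confidence interval is $\check h^2\pm z\sqrt{\hat v/n}$, where $z$ is a normal quantile.

### 3.3 Adaptive Tuning

Let $\Omega_n\subset\Omega$ be a deterministic set of candidates, for example a grid or all of $\Omega$. The *HEDE rule* minimizes $\hat\tau_\omega^2$ over $\Omega_n$. To break near-ties we also consider the *tilted rule*, which minimizes $\hat\tau^2_\omega+\langle U,\omega\rangle$. Here $U$ is uniform on $[-n^{-1/10},n^{-1/10}]^3$ and independent of the data. In both rules, minimization within $1/n$ suffices.

We call a rule $\hat\omega$ *stable* if $\hat\omega-\omega_n\to0$ in probability for some $\omega_n\in\Omega$ that is independent of the data.

## 4 Theoretical Properties

**Assumption 1.** For a constant $K$, we have $K^{-1}\le p/n\le K$, $\|\beta\|\le K$ and $\sigma\ge K^{-1}$. All $X_{ij}$ and $\epsilon_i$ are independent and centered, with sub-Gaussian norms at most $K$. Their variances are $1$ and $\sigma^2$, respectively.

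This is the basic assumption of SLS, with a positive noise variance. The entries may be discrete and need not be identically distributed.

**Theorem 4.1.** *Under Assumption 1, for all $\nu,D>0$ and all sufficiently large $n$,*
$$\mathbb P\Big(\sup_{\omega\in\Omega}|\hat h^2_\omega-h_n^2|>n^{-1/2+\nu}\Big)\le n^{-D}.$$

The bound therefore covers every data-driven choice in $\Omega$. No estimator can improve the exponent $1/2$, because Gaussian models whose noise variances differ by $n^{-1/2}$ are contiguous. For inference we add one assumption.

**Assumption 2.** (i) $\|\beta\|_\infty\le n^{-c_0}$ for some fixed $c_0>0$. (ii) $\epsilon=\epsilon^0+\sigma_0g$, where $g\sim N(0,I_n)$ is independent of $(X,\epsilon^0)$ and $\sigma_0\ge n^{-1/8}$.

Part (i) allows dense signals as well as signals carried by $n^{2c_0}$ markers. Let $\bar\tau_n^2(\omega)$ denote a median of $\hat\tau^2_\omega$.

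**Theorem 4.2.** *Under Assumptions 1 and 2, the following hold.*

*(i) $\sup_{\omega\in\Omega}|\hat h_\omega^2-h_n^2|=O_P(n^{-1/2})$.*

*(ii) For every stable rule, $\hat v_{\hat\omega}$ lies between two positive constants with probability tending to one, and*
$$\sqrt{n/\hat v_{\hat\omega}}\;(\check h^2_{\hat\omega}-h_n^2)\xrightarrow{d}N(0,1).$$

*(iii) The tilted rule is always stable. The HEDE rule is stable if there are $\omega_n\in\Omega_n$ such that, for every $\eta>0$,*
$$\liminf_n\ \inf\{\bar\tau_n^2(\omega)-\bar\tau_n^2(\omega_n):\omega\in\Omega_n,\ \|\omega-\omega_n\|\ge\eta\}>0 .$$

Part (ii) also holds for $\hat h^2$ when $h_n^2$ stays away from zero. The analyst can enforce Assumption 2(ii) by adding $n^{-1/8}g$ to $y$ and subtracting $n^{-1/4}$ from $\hat\sigma_y^2$. With this modification, Theorem 4.2 holds for the original $h_n^2$ under any sub-Gaussian noise (Section D.3).

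Both theorems rely on the next two results. The first proves the conjecture in Section A.1 of SLS.

**Proposition 4.3.** *Under Assumption 1, for every $\gamma<1$ there are $\kappa,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, $\|Xv\|\ge\kappa\sqrt n\|v\|$ whenever $\|v\|_0\le\gamma n$.*

**Theorem 4.4.** *Under Assumption 1 there is $\gamma_0<1$ with the following property. For all $\nu,D>0$, large $n$ and $\lambda_L\in[\lambda_{\min},\lambda_{\max}]$, with probability at least $1-n^{-D}$:*

*(i) the Lasso solution is unique, $\|\hat\beta_L\|_0\le\gamma_0n$, and $\|\hat\beta_L-\beta\|_\infty\le n^{-1/2}\log n$;*

*(ii) deleting any observation, or any column together with its contribution to $y$, changes at most $n^{1/2+\nu}$ elements of the support.*

We now compare with the closest technical work. Miolane and Montanari (2021) and Celentano and Montanari (2021) give first-order characterizations of the Lasso for Gaussian designs. Han and Shen (2023) prove universality, with a lower bound on the penalty when $p>n$. Liu (2024) controls sign changes by anti-concentration and obtains vanishing errors for most columns of correlated sub-Gaussian designs. Zhang et al. (2026) treat $\ell_1$ penalties with Lipschitz losses, and prove a sparse lower bound related to Proposition 4.3. Their Poincaré and anti-concentration conditions exclude discrete genotypes, and they do not study the support. Louart (2026) proves a central limit theorem for linear functionals under a quadratic penalty. These results do not determine the fluctuations of $\hat Q$, which depend on the discontinuous statistic $\|\hat\beta_L\|_0$ at scale $\sqrt n$.

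Our proofs borrow several ideas. The leave-one-out scheme follows El Karoui (2018), and Proposition 4.3 uses the decomposition of the sphere in Rudelson and Vershynin (2009). Treating the support size as a Gaussian divergence is due to Bellec and Zhang (2021). Lemma F.1 adapts Bousquet et al. (2020). Chatterjee (2010) applied Stein's method to cavity fields.

Finally, we consider correlated designs. SLS impose additional conditions on the perturbed Lasso in this setting, and we do not need them.

**Theorem 4.5.** *Let $X=Z\Sigma^{1/2}$, where $(Z,\Sigma^{1/2}\beta,\epsilon)$ satisfies Assumption 1 and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Let $\hat\Sigma$ be symmetric, with $\|\hat\Sigma-\Sigma\|\to0$ in probability. Compute $\hat h_\omega^2$ from $(y,X\hat\Sigma^{-1/2})$, and define $h_n^2$ with $Q=\beta^\top\Sigma\beta$. Then $\sup_\Omega|\hat h^2_\omega-h_n^2|\to0$ in probability.*

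When $\Sigma$ is known, Theorems 4.1 and 4.2 apply directly to the whitened model.

## 5 Discussion

HEDE attains the parametric rate uniformly over its tuning parameters, and its standard error can be computed from the two fits. Several questions remain open. Without Assumption 2 we obtain the rate only up to a factor $n^{o(1)}$. If a few markers carry a fixed share of the heritability, we expect their fourth cumulants to enter the variance. For an estimated covariance we prove only consistency. Our results are asymptotic, and we have not studied finite-sample coverage.

# Supplementary Materials

## A Proof Notations and Conventions

**Scaling.** Put $A=X/\sqrt n$, with columns $a_j$ and rows $x_i^\top$. Put $\theta=\sqrt n\beta$ and $m_j=1+|\theta_j|$, so that $\sum_jm_j^2\le Cn$. A *fit* is $b=\sqrt n\hat\beta_k$, and we drop $k$ when only one fit is discussed. It minimizes $\frac12\|y-Ab\|^2$ plus $\lambda\|b\|_1$ or $\frac\lambda2\|b\|^2$. Ties are resolved by a fixed measurable rule. Write $w=b-\theta$ and $z=A^\top r$, and let $S$ be the Lasso support.

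The minimum value $\Phi(y)$ is convex in $y$. Its gradient is the residual map $R$, which satisfies
$$\|R(y)-R(y')\|^2\le\langle R(y)-R(y'),y-y'\rangle .\tag{2}$$
For almost every $y$, the Jacobian of $R$ is $V$ (Tibshirani and Taylor, 2012).

For $I\subset[p]$, let $V_I$ project onto the orthogonal complement of the columns in $I$. Let $A_I^+$ be the pseudo-inverse of $A_I$, padded with zero rows, and put $H_I=A_I^++A^\top V_I$. The matrix $V_I-V_S$ has norm at most $1$ and rank at most $|I\triangle S|$.

**Deleted models.** A superscript $J\subset[p]$ refers to the model with columns $J$ deleted and response $y^J=y-A_J\theta_J$. This model is independent of $A_J$, and
$$r=R^J(y^J-A_Jw_J).\tag{3}$$
We put $\xi_j=a_j^\top r^j$. A superscript $[i]$ refers to deleting row $i$. Deleted coordinates are filled with zeros. Each estimate below is uniform under Assumption 1, for every $K$ and every compact range of positive penalties. Once proved, it therefore applies to deleted models too.

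**Orders of magnitude.** An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$. We use two orders of magnitude.

- $F\prec s$, or $F=O_\prec(s)$, means that $|F|\le n^\nu s$ w.o.p. for every $\nu>0$.
- $F\ll s$, or $F=O_\ll(s)$, means that $F\prec n^{-c}s$ for some fixed $c>0$.

For vectors, these refer to the Euclidean norm. The bounds are uniform in indices and deterministic parameters, so they survive unions of polynomially many events. Every variable that we integrate has all moments bounded by powers of $n$. For such variables, $F\prec s$ is equivalent to $\|F\|_{L^q}\le C_{q,\nu}n^\nu s$ for all $q,\nu$, and it passes through conditional expectations.

W.o.p., $\|A\|\le C_0$ and $\|y\|\le C\sqrt n$. If $v$ and $M$ are independent of the columns that appear below and $i\ne j$, the Hoeffding and Hanson–Wright inequalities give
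$$a_j^\top v\prec\frac{\|v\|}{\sqrt n},\qquad a_j^\top Ma_j-\frac{\operatorname{tr}M}n\prec\frac{\|M\|_F}n,\qquad a_i^\top Ma_j\prec\frac{\|M\|_F}n .\tag{4}$$
The same holds for rows. We write $E_j$ for integration over $a_j$ alone, and $\Delta_j=1-E_j$. The classical inequalities (F1)–(F5) are stated in Section F.

## B Proof of Proposition 4.3 and Theorem 4.4

### B.1 Sparse singular values and a priori bounds

*Proof of Proposition 4.3.* Take $C_0\ge1$. For a small constant $s$, outside an exponentially small event, $\|A\|\le C_0$ and $\|Av\|\ge\|v\|/2$ for all $sn$-sparse $v$ (Vershynin, 2012, Theorems 5.39 and 5.65).

For a unit vector $v$, let $v'$ be $v$ with its $\lfloor sn\rfloor$ largest coordinates removed. If $\|v'\|\le1/(8C_0)$, then $\|Av\|\ge1/4$.

Otherwise $\|v'\|_\infty/\|v'\|\le Cn^{-1/2}$. Conditioning on the removed coordinates and applying (F4) gives
$$\mathbb P(\sqrt n|x_i^\top v|\le t)\le C(t+n^{-1/2})\qquad(t\ge0).$$
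Hence $\mathbb E\exp\{-n(x_i^\top v)^2/\eta^2\}\le C\eta$ for $\eta\ge n^{-1/2}$. Markov's inequality yields $\mathbb P(\|Av\|\le\eta)\le(eC\eta)^n$.

The $\gamma n$-sparse unit vectors of this second kind contain an $\eta/(2C_0)$-net of size at most $2^p(C/\eta)^{\gamma n}$. The constants do not depend on $\eta$. For a small constant $\eta$, the union bound $2^pC^n\eta^{(1-\gamma)n}$ is at most $e^{-n}$. Take $\kappa=\min(\eta/2,1/4)$. ∎

**Lemma B.1.** *For both fits, w.o.p. $\|b\|\le C\sqrt n$ and $c\sqrt n\le\|r\|\le C\sqrt n$. Moreover, $\|r\|_\infty\prec1$.*

*Proof.* For the ridge, the Euclidean bounds follow from the explicit solution. For the Lasso, $\frac12\|r\|^2+\lambda\|b\|_1\le\frac12\|y\|^2$. So the part of $b$ outside its $n/2$ largest coordinates has norm at most $C\|b\|_1/\sqrt n\le C\sqrt n$. Since $\|Ab\|\le C\sqrt n$, Proposition 4.3 bounds the remaining part.

Let $s$ be a small constant. If $|S|\ge sn$, then $C_0\|r\|\ge\lambda\sqrt{sn}$. Otherwise we use $\|r\|\ge\|V_Sy\|$. For fixed $I$ with $|I|\le sn$, the norm $\|V_Iy\|$ is at least the distance from $\epsilon$ to the span of $A_I$ and $A\theta$. By Hanson–Wright, this distance exceeds $\sigma\sqrt n/2$ except with probability $2e^{-cn}$. For small $s$ there are at most $e^{cn/2}$ such sets.

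Finally, put $\tilde r_i=\epsilon_i-x_i^\top w^{[i]}$, which is $\prec1$ by (4). The vector $b^{[i]}$ solves the full problem with response $y-\tilde r_ie_i$, and its $i$th residual there is zero. By (2), $|r_i|\le|\tilde r_i|$. ∎

### B.2 Margins and the size of the support

For the Lasso, define the margin $\mu_j=|b_j+z_j|-\lambda$. It equals $|b_j|>0$ on $S$ and $|z_j|-\lambda\le0$ off $S$. Let $N(\eta)$ count the $j$ with $|\mu_j|\le\eta$. Let $N^\circ(\eta)$ count those among them with $|\theta_j|\le2\log n$. For any two Lasso solutions,
$$|S\triangle S'|\le N(\eta)+\|\mu-\mu'\|^2/\eta^2.\tag{5}$$
For $t\in\mathbb R^J$, put
$$\Psi_J(t)=\Phi^J(y^J+A_Jt)-\Phi^J(y^J)-\langle A_Jt,r^J\rangle .$$

**Lemma B.2.** *Let $n^{-1/2}\le\Lambda\le1$. Suppose that, for sets $J$ of any fixed size and $j\in J$, the oscillation of $\partial_j^2\Psi_J$ on segments parallel to $e_j$ in $\{\|t\|_\infty\le3\log n\}$ is $\prec\Lambda$. Then, for all $q$ and $\nu>0$,*
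$$\|N^\circ(\eta)\|_{L^q}\le C_{q,\nu}\,n\eta\qquad\text{whenever }\ n^\nu(\Lambda n^{-1/2})^{1/2}\le\eta\le1 .$$

*Proof.* Fix $J$ with $|J|=q$ and $\|\theta_J\|_\infty\le2\log n$, and condition on the deleted model. As a function of $v=A_Jt$, the quantity $\Psi_J(t)$ is convex with gradient norm at most $\|v\|$. On the ball $\|v\|\le C_q\log n$, it therefore agrees with a convex $C_q\log n$-Lipschitz function. The coordinates of $v$ are independent and $\prec n^{-1/2}$. After truncating them, (F3) shows that $\Psi_J(t)$ is within $O_\prec(n^{-1/2})$ of a function of the deleted model.

Take a symmetric difference quotient with step $(n^{-1/2}/\Lambda)^{1/2}$. This gives
$$\partial_j\Psi_J(\theta_J)=s_j+O_\prec\big((\Lambda n^{-1/2})^{1/2}\big),$$
where $s_j$ depends only on the deleted model.

Suppose that $|\mu_j|\le\eta$ for all $j\in J$. Then $r=R^J(y-A_Jb_J)$ is within $C_q\eta$ of $R^J(y)$. Also $a_j^\top R^J(y)=a_j^\top r^J+\partial_j\Psi_J(\theta_J)$. So, up to an event of negligible probability,
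$$\big|\,|a_j^\top r^J+s_j|-\lambda\big|\le C_q\eta\qquad\text{for all }j\in J .$$
These $q$ events are conditionally independent. By Lemma B.1 and (F4), w.o.p. each has conditional probability at most $C_q\eta$. Summing over $J$ gives $\mathbb E\binom{N^\circ(\eta)}q\le(C_qn\eta)^q$. Since $n\eta\ge1$, the claim follows. ∎

The hypothesis always holds with $\Lambda=1$, because $0\le\partial_j^2\Psi_J\le\|a_j\|^2$. At most $Cn/\log^2n$ indices have $|\theta_j|>2\log n$. Hence, w.o.p.,
$$N(n^{-1/5})\le Cn/\log^2n.\tag{6}$$

**Lemma B.3.** *There is $\gamma_0<1$ such that, w.o.p., the set $S_+=\{l:|z_l|\ge\lambda-\frac12n^{-1/5}\}$ has at most $\gamma_0n$ elements.*

*Proof.* Put $\eta=n^{-1/5}$ and $q=\lceil D\log n\rceil$, and let $|J|=q$. By Lemma B.1 and (F4), w.o.p. the conditionally independent events $|a_j^\top r^J|>\lambda+1$, $j\in J$, have conditional probability at least some constant $2c_1>0$. Since $|a_j^\top r|\le\lambda$, a Chernoff bound gives
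$$\|A_J^\top(r-r^J)\|^2\ge c_1q\tag{7}$$
except with probability $2e^{-c_2q}$.

By Lemma B.1, we can choose a constant $M$ such that w.o.p. at least $e^{-c_2/4}p$ indices have $|w_j|\le M$. Then choose $\gamma<1$ with $(1-\gamma)C_0^2M^2\le c_1/2$. None of these constants depends on $D$.

If at least $\gamma n$ indices satisfy $|b_l^J|\ge\eta$, let $I$ consist of the first $\lfloor\gamma n\rfloor$ of them. This set is independent of $A_J$. By (4) and Proposition 4.3, w.o.p., whenever $I$ is defined,
$$\max_{j\in J}\|A_I^+a_j\|_\infty\le n^{-1/3},\qquad\|V_IA_J\|^2\le1-\gamma+o(1).\tag{8}$$

Call $J$ *good* if (7) and (8) hold and the deleted model satisfies (6). By Markov's inequality, the fraction of bad sets is less than $e^{-c_2q/2}$, except with probability $3e^{-c_2q/2}$. On the other hand, a fraction at least $e^{-c_2q/2}$ of all sets have $\|w_J\|_\infty\le M$. So some good set has this property, and we fix one.

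Put $v=-A_Jw_J$ and $d=r-r^J$. By (2) and (3), $\|d\|\le\|v\|\le C_0M\sqrt q$. The optimality conditions give $b_l(z_l-z^J_l)\ge0$ and $b_l^J(z_l^J-z_l)=|b_l^J||z_l-z_l^J|$. Therefore
$$\sum_{l\notin J}|b_l^J|\,|a_l^\top d|\le\sum_{l\notin J}(b_l-b_l^J)(z_l-z_l^J)=\langle v-d,d\rangle\le\|v\|^2 .$$
If $I$ were defined, this would give $\|A_I^\top d\|_1\le\|v\|^2/\eta$. Now
$$a_j^\top d=a_j^\top V_Id+\langle A_I^+a_j,A^\top d\rangle ,$$
so (8) would imply $\|A_J^\top d\|^2\le(c_1/2+o(1))q$. This contradicts (7).

So $I$ is not defined, and at most $\gamma n+N^J(\eta)$ indices $l\notin J$ have $|z_l^J|\ge\lambda-\eta$. At most $Cq/\eta^2=o(n)$ indices have $|a_l^\top d|>\eta/2$. Take $\gamma_0=(1+\gamma)/2$. The failure probability is at most $Cn^{-c_2D/2}$, and $D$ is arbitrary. ∎

### B.3 Perturbing the response

Put $\gamma_1=(1+\gamma_0)/2$. Let $\mathcal G$ be the event that $\|A\|\le C_0$, that $|S_+|\le\gamma_0n$, and that the conclusion of Proposition 4.3 holds at $\gamma_1$. The next lemma is deterministic.

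**Lemma B.4.** *On $\mathcal G$, for large $n$, the following hold.*

*(a) If $\|v\|\le n^{1/4}$, the Lasso with response $y+v$ has a unique solution. Its support $S(y+v)$ has at most $Cn^{9/10}$ elements outside $S_+$. On a segment in this ball with direction $v'$, the vectors $r$, $b$ and $b+z$ are continuous and piecewise affine. Their derivatives are $V_Iv'$, $A_I^+v'$ and $H_Iv'$, where $I$ is the current support, and $\|H_I\|+\|A_I^+\|\le C$.*

*(b) If $|S\cup I|\le\gamma_1n$, then for every $v$,*
$$\|(V_I-V_S)v\|^2+|v^\top(V_I-V_S)v|+\|(A_I^+-A_S^+)v\|^2\le C\,|S\triangle I|\,\|H_Sv\|_\infty^2 .$$

*(c) If $\|v\|\le n^{1/4}$, then $|S(y+v)\triangle S|\le2N(C\|H_Sv\|_\infty)$.*

*Proof.* (a) By (2), the vector $z$ moves by at most $C_0n^{1/4}$. So at most $Cn^{9/10}$ indices outside $S_+$ reach $|z_l|=\lambda$. Proposition 4.3 then gives uniqueness, continuity and the norm bounds. Each signed support occupies an interval of the segment. On that interval, the optimality conditions give the stated derivatives.

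(b) The projection $\Pi=V_{S\cap I}-V_{S\cup I}$ satisfies $V_I-V_S=\Pi(V_I-V_S)\Pi$. So each of the first two terms is at most $\|\Pi v\|^2$. Moreover,
$$(V_{S\cap I}-V_S)v=V_{S\cap I}A_{S\setminus I}(A_S^+v)_{S\setminus I},\qquad\|(V_S-V_{S\cup I})v\|\le\kappa^{-1}\|A_{I\setminus S}^\top V_Sv\| .$$
The vector $H_Sv$ equals $A_S^+v$ on $S$ and $A^\top V_Sv$ off $S$. Hence $\|\Pi v\|^2\le C|S\triangle I|\|H_Sv\|_\infty^2$. For the third term, apply Proposition 4.3 to the identity $A(A_I^+-A_S^+)v=(V_S-V_I)v$.

(c) Put $\varrho=\|H_Sv\|_\infty$ and $M=\max_{0\le s\le1}|S(y+sv)\triangle S|$. By (a) and (b), the change of $b+z$ at $y+sv$ is $sH_Sv$ plus a vector of squared norm at most $C_1M\varrho^2$. At most $M/2$ coordinates of this last vector exceed $\sqrt{2C_1}\varrho$ in absolute value. Thus $M\le N((1+\sqrt{2C_1})\varrho)+M/2$. ∎

### B.4 Deleting a column or a row, and changing the penalty

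**Lemma B.5.** *For the Lasso, $\|w\|_\infty\le\log n$ w.o.p., $|S\triangle S^j|\prec\sqrt n$, and*
$$\|N(\eta)\|_{L^q}\le C_{q,\nu}\,n\eta\qquad(n^{-1/2+\nu}\le\eta\le1).\tag{9}$$
*For both fits, $w_j\prec m_j$, $\operatorname{rank}(V-V^j)\prec\sqrt n$, and*
$$r=r^j-w_jV^ja_j+\rho_j,\qquad\rho_j\prec n^{-1/4},\qquad a_j^\top\rho_j\prec n^{-1/2}.\tag{10}$$
*For the ridge, $\rho_j=0$ and the rank is at most one.*

*Proof.* For the ridge, (3) is linear. Together with $z=\lambda b$, it gives $w_j(\lambda+a_j^\top V^ja_j)=\xi_j-\lambda\theta_j$. The ridge claims follow.

For the Lasso, the function $t\mapsto a_j^\top R^j(y^j-ta_j)$ is nonincreasing. By Lemma B.4(a) and Proposition 4.3, its slope is at most $-\kappa^2$ on $|t|\le\log n$. Its value at $0$ is $\xi_j$, and $|\xi_j|\le(\log n)^{2/3}$ w.o.p. Its value at $w_j$ is $z_j\in[-\lambda,\lambda]$. Hence $|w_j|\le\log n$. In particular, w.o.p. $N(\eta)=N^\circ(\eta)$ for all $\eta\le1$.

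We now iterate Lemma B.2. Suppose that the bound in (9) holds for $\eta\ge n^\nu\Lambda$, for every $\nu$, where $\Lambda\ge n^{-1/2}$. In the model with a bounded set $J$ deleted, (4) gives $\|H^J_{S^J}a_j\|_\infty\prec n^{-1/2}$ for $j\in J$. By Lemma B.4(c), the perturbations $A_Jt$ with $\|t\|_\infty\le3\log n$ change $O_\prec(n\Lambda)$ support elements. By Lemma B.4(b), on this range,
$$\partial_j^2\Psi_J=a_j^\top V^Ja_j+O_\prec(\Lambda).$$
Lemma B.2 then improves $\Lambda$ to $(\Lambda n^{-1/2})^{1/2}$. Starting from $\Lambda=n^{-1/4}$, finitely many steps prove (9) for any given $\nu$.

By (9), the perturbations $ta_j$ with $|t|\le2\log n$ change $O_\prec(\sqrt n)$ elements of $S^j$. Integrating Lemma B.4(b) along the segment in (3) gives (10). ∎

**Lemma B.6.** *Let $B$ be $A$ with row $i$ set to zero. For the ridge, let $G=(B^\top B+\lambda I)^{-1}$. For the Lasso, let $G$ be the zero-padded inverse of $B_I^\top B_I$, where $I=S^{[i]}$. Put $\ell_i=(1+x_i^\top Gx_i)^{-1}$.*

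*(a) We have $\operatorname{rank}(V-V^{[i]})\prec\sqrt n$ and, for the Lasso, $|S\triangle S^{[i]}|\prec\sqrt n$. Moreover,*
$$b-b^{[i]}=\tilde r_i\ell_iGx_i+O_\prec(n^{-1/4}),\qquad r-r^{[i]}=\tilde r_i\ell_i(e_i-BGx_i)+O_\prec(n^{-1/4}).$$

*(b) We have $V_{ii}=\zeta+O_\prec(n^{-1/2})$ and $\epsilon^\top r=n\zeta\sigma^2+O_\prec(\sqrt n)$. For bounded deterministic $c_i$, $\sum_ic_ir_i\prec\sqrt n$.*

*(c) For the Lasso, $(V_{I'}-V)e_i\prec n^{-1/4}$ uniformly over sets with $|I'\triangle S|\prec\sqrt n$.*

*Proof.* Consider the Lasso. The Sherman–Morrison formula gives
$$A_I^+e_i=\ell_iGx_i,\qquad V_Ie_i=\ell_i(e_i-BGx_i),\qquad H_Ie_i=\ell_i(x_i+Gx_i-B^\top BGx_i).$$
The matrices $B$ and $G$ are bounded w.o.p. and independent of $x_i$. So $\|H_Ie_i\|_\infty\prec n^{-1/2}$.

At the response $y-\tilde r_ie_i$, the vectors $b$ and $z$ are those of the row-deleted model. Apply Lemma B.4 at that response, with $v=\tilde r_ie_i$, and use (9) for the row-deleted model. This gives (a) and (c), together with
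$$V_{ii}=\ell_i+O_\prec(n^{-1/2}),\qquad r_i=\ell_i\tilde r_i+O_\prec(n^{-1/2}).$$
For the ridge, these two relations and those in (a) hold without error.

The matrix $G$ differs from its full-sample analogue $G_0$ by a bounded matrix of rank $O_\prec(\sqrt n)$. By (4), $1/\ell_i=1+\operatorname{tr}G_0/n+O_\prec(n^{-1/2})$. Thus all $V_{ii}$ agree with their average $\zeta$ to this order.

For the last two claims, apply Lemma F.1 over rows to the variables $c_i\tilde r_i$ and $\epsilon_i\tilde r_i-\sigma^2$. They are centered given the other rows. By (a) and (4), deleting another row changes them by $O_\prec(n^{-1/2})$. ∎

Lemmas B.3–B.6 prove Theorem 4.4.

**Lemma B.7.** *W.o.p., for all penalties $\lambda,\lambda'$ in the range, the fits are unique, $\zeta\ge c$, and*
$$\|b-b'\|+\|r-r'\|\le C\sqrt n\,|\lambda-\lambda'| .$$
*For the ridge, $\|V-V'\|\le C|\lambda-\lambda'|$. For the Lasso and every $\eta>0$,*
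$$|S\triangle S'|\le N(\eta)+Cn(\lambda-\lambda')^2/\eta^2.\tag{11}$$

*Proof.* The ridge claims follow from the explicit solution. W.o.p., $\mathcal G$ holds at every point of a grid of mesh $n^{-3}$. The Lasso at $(y,\lambda')$ is $\lambda'/\lambda$ times the Lasso at $(\lambda y/\lambda',\lambda)$. So Lemma B.4(a) gives the first claims near each grid point, and we sum the Lipschitz bounds along the path. Then (5) gives (11). ∎

## C Proof of Theorem 4.1

Put $Y_j=a_j^\top V^ja_j-\zeta^j$, which is $\prec n^{-1/2}$. Multiplying (10) by $a_j^\top$ gives
$$\zeta w_j+z_j=\xi_j-w_jY_j+\mathrm{err}_j,\qquad\mathrm{err}_j=a_j^\top\rho_j+w_j(\zeta-\zeta^j)\prec m_jn^{-1/2}.\tag{12}$$
The left side equals $\zeta\sqrt n(\hat\beta^d_{k,j}-\beta_j)$.

For later use we admit two trivial fits. The *null fit* has $r=y$ and $w=-\theta$. The *oracle fit* has $r=\epsilon$ and $w=0$. Both have $V=I$ and satisfy (10) with $\rho_j=0$. For any two fits, (4) and (10) give
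$$\langle r_k,r_l\rangle-\langle r_k^j,r_l^j\rangle\prec m_j^2+n^{1/4}.\tag{13}$$

Take a bounded number of fits and bounded deterministic coefficients $c_{sk}$. Put $v_s=\sum_kc_{sk}r_k$ for $s=0,1,2$, and define
$$T_j=\theta_j\,a_j^\top v_0^j+(a_j^\top v_1^j)(a_j^\top v_2^j)-\frac{\langle v_1^j,v_2^j\rangle}n,\qquad W=\frac1{\sqrt n}\sum_jT_j .\tag{14}$$
The vector $r_k^j-r_k^{ij}$ is independent of $a_j$ and is $\prec m_i$. So (4), (13) and Lemma F.1 give
$$E_jT_j=0,\qquad T_j\prec m_j,\qquad\Delta_iT_j\prec\frac{m_im_j}{\sqrt n}\ \ (i\ne j),\qquad W\prec1.\tag{15}$$

Insert (12) into the definition of $\hat Q$, and use (13). With $c_k=\alpha_k/\zeta_k$, we obtain
$$\begin{aligned}n(\hat Q-Q)={}&2\sum_kc_k\sum_j\theta_j\xi_{kj}+\sum_{k,l}c_kc_l\sum_j\Big(\xi_{kj}\xi_{lj}-\frac{\langle r_k^j,r_l^j\rangle}n\Big)\\&+2\sum_kc_k\sum_j\Big(\theta_j+\sum_lc_l\xi_{lj}\Big)(\mathrm{err}_{kj}-w_{kj}Y_{kj})+O_\prec(n^{1/4}).\end{aligned}\tag{16}$$
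The inner sums on the first line are $\prec\sqrt n$ by (15). The second line is $\prec n^{-1/2}\sum_jm_j^2\le C\sqrt n$.

Thus $\hat Q-Q\prec n^{-1/2}$ on a grid of $\Omega$ with mesh $n^{-3}$. By Lemma B.7 with $\eta=n^{-2}$,
$$|\hat Q_\omega-\hat Q_{\omega'}|+|\hat\tau^2_\omega-\hat\tau^2_{\omega'}|\le C\,\frac{1+N(n^{-2})}n\qquad\text{if }\|\omega-\omega'\|\le Cn^{-3}.\tag{17}$$
The right side is $\prec n^{-1/2}$ by (9) and the monotonicity of $N$. Finally, $\hat\sigma_y^2-\sigma_y^2\prec n^{-1/2}$, and clipping cannot increase the error. ∎

## D Proof of Theorem 4.2

Assumption 2 is now in force, so $\max_jm_j\ll\sqrt n$. We first show that the second line of (16) is negligible. We then prove a normal approximation for the statistics (14).

### D.1 Linearization

Let $F$ be a Lipschitz function of $y$ for each $A$, with values in $\mathbb R^n$. Apply (F5) in $g$, and use $\operatorname{div}_gF=\sigma_0\operatorname{div}_yF$. This gives the implication
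$$F\prec1,\quad g^\top F\prec n^{1/4},\quad\|D_yF\|_F\prec n^{1/4}\quad\Longrightarrow\quad\operatorname{div}_yF\prec n^{3/8}.\tag{18}$$

**Lemma D.1.** *(a) $\zeta-\zeta^j\prec n^{-5/8}$.*

*(b) Fix $\lambda_L$ and $\lambda_R$. Each of the following is within $O_\prec(n^{7/8})$ of its mean: $\operatorname{tr}V_k$; $\operatorname{tr}(V_kV_l)$; the inner products among $\theta,b_k,z_k$; and the inner products among $y,r_k$.*

*(c) $N(n^{-2})\prec1$.*

*Proof.* (a) The ridge case is a rank-one update. For the Lasso, apply (18) to $F=r-r^j$, whose Jacobian is $V-V^j$. The hypotheses follow from Lemma B.5 and $g^\top V^ja_j\prec1$.

(b) By (F1) over rows, it suffices to show that deleting a row changes each quantity by $O_\prec(n^{3/8})$. For the inner products, Lemma B.6(a) and (4) give a change of $O_\prec(n^{1/4})$. The matrix $V_R$ changes by bounded rank, and $V_L^2=V_L$. It remains to bound $\operatorname{tr}M(V_L-V_L^{[i]})$ for $M=I$ and $M=V_R^{[i]}$. Apply (18) to $F=M(r_L-r_L^{[i]})$, using Lemma B.6(a) and (4).

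(c) Fix $J$ with $|J|=q$, and put $\eta=n^{-2}$. Condition on $A$, on $\epsilon^0$, and on the component of $g$ orthogonal to the columns in $J$. Then $y=y_0+A_Js$, where $s$ has density at most $(C/\sigma_0)^q$, and $\|s\|\le\log n$ w.o.p.

Take two points $s,s'$ in this ball at which $\mathcal G$ holds, $\|\mu_J\|_\infty\le\eta$, and $z_J$ has the same signs. By (2),
$$\|r-r'\|^2\le\langle z_J-z_J',s-s'\rangle\le\sqrt q\,\eta\|s-s'\| .$$
Also $r-r'=A_J(s-s')-A(b-b')$. So Lemma B.4(a) and Proposition 4.3 give
$$\|r-r'\|\ge\kappa(\|s-s'\|-2\sqrt q\,\eta).$$
Hence $\|s-s'\|\le C_q\eta$. It follows that $\mathbb P(\|\mu_J\|_\infty\le\eta)\le(C_q\eta/\sigma_0)^q+n^{-D}$. Therefore $\mathbb E\binom{N(\eta)}q\le1$ for every fixed $q$ and large $n$. ∎

In the next three lemmas, we write $a=a_j=(\mathsf a_1,\dots,\mathsf a_n)$, and $V^\circ$ is $V^j$ with its diagonal set to zero.

**Lemma D.2.** *For $v\in\{g,r_L^j,r_R^j\}$,*
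$$\sum_iv_i\mathsf a_i^2(V^\circ a)_i\prec n^{-1},\qquad\sum_iv_iV^j_{ii}\mathsf a_i^3\prec n^{-1}.$$

*Proof.* We have $\|v\|_\infty\prec1$, and $(v,V^j)$ is independent of $a$. The first sum equals
$$n^{-1}v^\top V^\circ a+\sum_{i\ne l}v_iV^j_{il}(\mathsf a_i^2-n^{-1})\mathsf a_l .$$
The linear term is $\prec n^{-1}$. Split the double sum into $l<i$ and $l>i$, and apply (F1) twice. This bounds it by $O_\prec(n^{-3/2}\|V^j\|_F)=O_\prec(n^{-1})$.

The second sum is within $O_\prec(n^{-1})$ of $n^{-3/2}\sum_iv_iV^j_{ii}\,\mathbb EX_{ij}^3$. This is $\prec n^{-1}$ by Lemma B.6(b). ∎

**Lemma D.3.** *We have $\mathrm{err}_j\ll m_jn^{-1/2}$.*

*Proof.* By Lemma D.1(a), it suffices to bound $a^\top\rho_j$ for the Lasso. For $|t|\le2\log n$, put
$$f(t)=\Psi_{\{j\}}(t)-\tfrac12t^2a^\top V^ja,\qquad\rho(t)=R^j(y^j+ta)-r^j-tV^ja .$$
Then $f'(t)=a^\top\rho(t)$, $\nabla_af=t\rho(t)$ and $\rho_j=\rho(-w_j)$. The proof of Lemma B.5 gives $\rho(t)\prec n^{-1/4}$ and $f''(t)\prec n^{-1/2}$, uniformly in $t$.

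Write $V(v)$ for the projection of the deleted model at the response $y^j+v$. Lemma B.4(c), (9) and Lemma B.6(c) give
$$(V(ta+se_i)-V^j)e_i\prec n^{-1/4},\tag{19}$$
uniformly in $t$ and in $s\prec n^{-1/2}$.

*Fluctuation.* By (19), replacing $\mathsf a_i$ with an independent copy changes $f(t)$ by $O_\prec\big(n^{-1/2}(|\rho(t)_i|+n^{-3/4})\big)$. The sum of the squared changes is $\prec n^{-3/2}$. So (F2) gives $f(t)-E_jf(t)\prec n^{-3/4}$.

*Mean.* Define a function $F$ of $y^j$ by
$$F_i=n\mathsf a_i^2\int_0^1\big\{R^j_i(y^j+ta-st\mathsf a_ie_i)-R^j_i(y^j)\big\}\,ds .$$
Let $\rho^0_i$ be the value of $\rho(t)_i$ when $\mathsf a_i$ is set to zero. Differentiation gives
$$\frac tn\,\partial_iF_i=\mathsf a_i\big(\rho(t)_i-\rho_i^0\big).$$
Since $E_j[\mathsf a_i\rho_i^0]=0$, we obtain $E_jf'(t)=\frac tnE_j\operatorname{div}F$. By (19), $\|DF\|_F\prec n^{1/4}$ and
$$F=\Big(tn\mathsf a_i^2\big\{(V^\circ a)_i+\tfrac12V^j_{ii}\mathsf a_i\big\}\Big)_{i\le n}+O_\prec(n^{-1/4}).$$
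So $F\prec1$, and Lemma D.2 gives $g^\top F\prec n^{1/4}$. By (18), $E_jf'(t)\prec n^{-5/8}$. Integrating in $L^q$ gives the same bound for $E_jf(t)$.

*Conclusion.* We have shown $f(t)\prec n^{-5/8}$. A grid argument makes this uniform in $t$. For $|t|\le\log n$, Taylor's formula gives $|f'(t)|\le2s^{-1}\sup|f|+s\sup|f''|$ for $0<s\le1$. The choice $s=n^{-1/16}$ yields $f'(t)\prec n^{-9/16}$. ∎

Put $\bar\zeta_k=\mathbb E\zeta_k$. With $\operatorname{soft}$ denoting soft thresholding, define
$$\varphi_{Lj}(x)=\frac{\operatorname{soft}(\bar\zeta_L\theta_j+x;\lambda_L)}{\bar\zeta_L}-\theta_j,\qquad\varphi_{Rj}(x)=\frac{x-\lambda_R\theta_j}{\lambda_R+\bar\zeta_R}.$$
For the trivial fits, let $\varphi_{kj}$ be the constant $w_{kj}$. These functions are deterministic and $C$-Lipschitz. The optimality conditions, (12) and Lemma D.1(b) give
$$w_{kj}=\varphi_{kj}(\xi_{kj})+O_\prec(m_jn^{-1/8}).\tag{20}$$
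This remains true, with the same functions, after another column is deleted.

Put $\bar u=\sum_k\alpha_kr_k/\bar\zeta_k$. Let $W_\omega$ be the statistic (14) with $v_0=2\bar u$ and $v_1=v_2=\bar u$.

**Lemma D.4.** *We have $\sqrt n(\hat Q_\omega-Q)=W_\omega+O_\ll(1)$.*

*Proof.* By (15) and Lemma D.1(b), the first line of (16) is $\sqrt nW_\omega+O_\ll(\sqrt n)$. Lemma D.3 handles the terms containing $\mathrm{err}_{kj}$.

Let $\varphi$ be $\varphi_{kj}$ mollified at scale $n^{-1/4}$, so that $|\varphi''|\le Cn^{1/4}$. By (20), it remains to show that
$$\sum_jf_jY_{kj}\ll\sqrt n,\qquad\text{where }f_j=\theta_j\varphi(\xi_{kj})\ \text{ or }\ f_j=\xi_{lj}\varphi(\xi_{kj}).$$

Write $Y_{kj}=\sum_iY^{(i)}$, where $Y^{(i)}=\mathsf a_i(V^\circ a)_i+V^j_{ii}(\mathsf a_i^2-n^{-1})$. Each $Y^{(i)}$ is $\prec n^{-1}$ and has mean zero over $\mathsf a_i$. In $E_j[f_jY^{(i)}]$ we may therefore subtract the value of $f_j$ at $\mathsf a_i=0$. Taylor's formula in $(\xi_{Lj},\xi_{Rj})$ gives
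$$E_j[f_jY_{kj}]=\sum_{s\in\{L,R\}}E_j\Big[\partial_sf_j\sum_ir^j_{s,i}\,\mathsf a_iY^{(i)}\Big]+O_\prec(m_jn^{-3/4}).$$
The inner sum is $\prec n^{-1}$ by Lemma D.2 and (4). Hence $\sum_jE_j[f_jY_{kj}]\prec n^{1/4}$.

For the centered terms, note that $f_jY_{kj}\prec m_j^2/\sqrt n\ll m_j$. Deleting column $i$ changes $f_jY_{kj}$ by
$$O_\prec\big(m_im_j/n+|f_j|\,\|V_k^j-V_k^{ij}\|_F/n\big).$$
The last term is $\prec m_jn^{-3/4}$ for the Lasso and $\prec m_j^2/n$ for the ridge. So the change is $\ll m_im_j/\sqrt n$, and Lemma F.1 completes the proof. ∎

### D.2 Normal approximation

Consider any statistic of the form (14). The derivative of $T_j$ with respect to $\xi_{kj}$ is
$$\pi_{kj}=c_{0k}\theta_j+c_{1k}a_j^\top v_2^j+c_{2k}a_j^\top v_1^j .$$
Let $\pi^i_{kj}$ be its value after column $i$ is deleted. Then $\pi_{kj}-\pi^i_{kj}\prec m_i/\sqrt n\ll1$. For $i\ne j$, put
$$M_{ji}=-\sum_k\pi^i_{kj}\;\varphi_{ki}(a_i^\top r_k^{ij})\;a_j^\top V_k^{ij}a_i .$$

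Let $\tilde A$ be obtained from $A$ by resampling each column independently with probability $t$. Define the smoothing operator $PF=\mathbb E[F(\tilde A,\epsilon)\mid A,\epsilon]$. Equivalently, $P=\prod_j(E_j+(1-t)\Delta_j)$.

**Lemma D.5.** *(a) $\Delta_iT_j=M_{ji}+O_\ll(m_im_j/\sqrt n)$.*

*(b) Suppose that $s_i\prec m_i$, and that $a_j$ is independent of the $s_i$, the other columns and $\epsilon$, jointly. Then $\sum_{i\ne j}s_i\Delta_iT_j\ll m_j\sqrt n$.*

*(c) Let $T_j'$ be either $PT_j$ with $t\ll1$, or the statistic obtained by changing the penalties and coefficients by $O_\ll(1)$. Then*
$$T_j-T_j'\ll m_j,\qquad\Delta_i(T_j-T_j')\ll m_im_j/\sqrt n\ \ (i\ne j),\qquad W-W'\ll1 .$$

*Proof.* (a) Apply (10) to column $i$ of the model with column $j$ deleted. The remainder is independent of $a_j$, so
$$\xi_{kj}-a_j^\top r_k^{ij}=-w^j_{ki}\,a_j^\top V_k^{ij}a_i+O_\prec(n^{-3/4}).$$
By (13) and (20), deleting column $i$ therefore changes $T_j$ by $M_{ji}+O_\ll(m_im_j/\sqrt n)$.

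By Bessel's inequality, $E_i[\varphi_{ki}(a_i^\top r_k^{ij})\,a_i]\prec m_i/\sqrt n$. This vector is independent of $a_j$. Hence $E_iM_{ji}\prec m_im_j/n$, which proves (a).

(b) Use (a), and replace $\pi^i_{kj}$ by $\pi_{kj}$. By (4), it suffices to show that
$$\sum_{i\ne j}s_i\,\varphi_{ki}(a_i^\top r_k^{ij})\,V_k^{ij}a_i\ll n ,$$
since this vector is independent of $a_j$. For distinct $i,l,j$, Lemma B.5 and (4) give $(V_k^{ij}-V_k^{ijl})a_i\prec n^{-1/4}$. Hence $\langle V_k^{ij}a_i,V_k^{lj}a_l\rangle\prec n^{-1/4}$. The squared norm of the sum is thus
$$O_\prec\Big(\sum_im_i^4+n^{-1/4}\Big(\sum_im_i^2\Big)^2\Big)=O_\ll(n^2).$$

(c) We claim that either operation changes each $r_k$ by $O_\ll(\sqrt n)$, and each $V_k$ by $O_\ll(\sqrt n)$ in Frobenius norm. For a change of penalty, this follows from Lemma B.7 and (9). These also show that $\bar\zeta_k$ changes by $O_\ll(1)$.

For resampling, let $J$ be the resampled set. Bernstein's inequality gives $\sum_{l\in J}m_l^2\ll n$. Both designs have the same $J$-deleted model, so we condition on $J$ and compare each of them with that model. By (3), $\|r-r^J\|\le C\|w_J\|\ll\sqrt n$. For the ridge, $V-V^J$ has rank at most $|J|$. For the Lasso, an index $l\notin J$ that lies in only one of the two supports has absolute margin at most $|z_l-z_l^J|$ in the other model. Therefore
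$$|S\triangle S^J|\le|J|+N(\eta)+N^J(\eta)+C\|r-r^J\|^2/\eta^2 .$$
This is $\ll n$ for $\eta=n^{-c}$ with $c$ small, which proves the claim.

Apply the claim to the models with $\{j\}$ and $\{i,j\}$ deleted. By (4), as long as $a_j$ is kept, $T_j$ changes by $O_\ll(m_j)$. As long as $a_i$ and $a_j$ are kept, $M_{ji}$ changes by $O_\ll(m_im_j/\sqrt n)$.

Since $E_jT_j=0$, the factor of $P$ belonging to column $j$ merely multiplies $T_j$ by $1-t$. Likewise, the factors belonging to columns $i$ and $j$ multiply $\Delta_iT_j$ by $(1-t)^2$. Together with (a), this gives the first two bounds. Lemma F.1 gives the third. ∎

Define $\hat\Gamma=n^{-1}\sum_j\hat\Gamma_j$, where
$$\hat\Gamma_j=\theta_j^2\frac{\|v_0\|^2}n+\frac{\|v_1\|^2\|v_2\|^2+\langle v_1,v_2\rangle^2}{n^2}+\sum_{k,l}\pi_{kj}w_{lj}\,\frac{\langle\pi_l,w_k\rangle}n\,\frac{\operatorname{tr}(V_kV_l)}n .$$

**Lemma D.6.** *There is $c>0$ with the following property. Let $\phi$ be $C^2$ with $\phi''$ of polynomial growth, and let $\psi$ be a function of $\epsilon$ with $|\psi|\le1$. Then*
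$$\mathbb E[\psi W\phi(W)]=\mathbb E[\psi\hat\Gamma\phi'(W)]+O(n^{-c}).$$
*The implied constant depends on $\phi$ only through growth bounds on $\phi$, $\phi'$ and $\phi''$.*

*Proof.* *Step 1: smoothing.* Choose $c_*>0$ such that $\max_jm_j\le Cn^{1/2-c_*}$ and Lemma D.5(b) holds with gain $n^{-c_*}$. Take $t=n^{-c_*/4}$, $T_j'=PT_j$ and $W'=PW$. The Hoeffding decomposition over columns gives
$$\sum_j\mathbb E(\Delta_jW')^2\le\sup_{d\ge1}d(1-t)^{2d}\,\mathbb EW^2\le n^{c_*/2}.\tag{21}$$
By Lemma D.5(c), we may interchange $W$ and $W'$ inside $\phi$ and $\phi'$.

Since $E_iT_i=0$, we have $\mathbb E[\psi T_i\phi(E_iW')]=0$. Taylor's formula, (21) and the bound $T_i/\sqrt n\prec n^{-c_*}$ now give
$$\mathbb E[\psi W\phi(W')]=\mathbb E\Big[\psi\phi'(W')\,\frac1n\sum_{i,j}T_i\,\Delta_iT_j'\Big]+O(n^{-c}).$$
For $i\ne j$, split $T_i=\Delta_jT_i+E_jT_i$. By Lemma D.5(c), the normalized double sum equals $n^{-1}\sum_j(\Gamma_j+G_j)+O_\ll(1)$, where
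$$\Gamma_j=T_j^2+\sum_{i\ne j}\Delta_jT_i\,\Delta_iT_j,\qquad G_j=\sum_{i\ne j}(E_jT_i)\,\Delta_iT_j' .$$

We have $E_jG_j=0$. Moreover, $G_j$ is a conditional expectation of $\sum_is_i(\Delta_iT_j)(\tilde A)$, where $s_i=(E_jT_i)(A)$. Column $j$ of $\tilde A$ is independent of these coefficients, of the other columns of $\tilde A$ and of $\epsilon$. So Lemma D.5(b) gives $G_j\prec m_jn^{1/2-c_*}$.

*Step 2: we show that $E_j(\Gamma_j-\hat\Gamma_j)\ll m_j^2$.* Since $\|v_s^j\|_\infty\prec1$, third and fourth cumulants contribute $O_\prec(m_jn^{-1/2})$ to $E_jT_j^2$. By (13), the remaining contribution matches the first two terms of $\hat\Gamma_j$.

In the rest of $\Gamma_j$, Lemma D.5(a) lets us replace each product by
$$M_{ij}M_{ji}=\sum_{k,l}f_j^{kl}f_i^{lk}\,(a_j^\top V_k^{ij}a_i)(a_j^\top V_l^{ij}a_i),\qquad f_j^{kl}=\pi^i_{kj}\,\varphi_{lj}(a_j^\top r_l^{ij}).$$
Here $f_j^{kl}$ does not involve $a_i$, and $f_i^{lk}$ does not involve $a_j$. By (20), $f_j^{kl}=\pi_{kj}w_{lj}+O_\ll(m_j^2)$.

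Put $B=E_j[f_j^{kl}(a_ja_j^\top-I/n)]$. For every fixed matrix $M$, $\operatorname{Var}(a_j^\top Ma_j)\le C\|M\|_F^2/n^2$. By duality, $\|B\|_F\prec m_j^2/n$. Since $B$ is independent of $a_i$, (4) gives $a_i^\top V_k^{ij}BV_l^{ij}a_i\prec m_j^2n^{-3/2}$. Hence
$$E_j\big[f_j^{kl}(a_j^\top V_k^{ij}a_i)(a_j^\top V_l^{ij}a_i)\big]=E_j[f_j^{kl}]\,\frac{\operatorname{tr}(V_k^{ij}V_l^{ij})}{n^2}+O_\prec(m_j^2n^{-3/2}).$$
The trace equals $\operatorname{tr}(V_kV_l)+O_\prec(\sqrt n)$. Multiplying by $f_i^{lk}$ and summing over $i$ proves the claim of this step.

*Step 3: a second integration by parts.* Put $Z_j=\Gamma_j+G_j-\hat\Gamma_j$. Then $Z_j\prec m_jn^{1/2-c_*}$ and $n^{-1}\sum_jE_jZ_j\ll1$. The operator $\Delta_j$ is self-adjoint, so
$$\frac1n\sum_j\mathbb E[\psi\phi'(W')\Delta_jZ_j]=\frac1n\sum_j\mathbb E[\psi Z_j\,\Delta_j\phi'(W')].$$
By Cauchy–Schwarz and (21), the right side is $O(n^{-c_*/2})$. So $n^{-1}\sum_j(\Gamma_j+G_j)$ may be replaced by $\hat\Gamma$ in Step 1. ∎

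### D.3 Deterministic tuning

Let $\omega=\omega_n$ be any deterministic sequence, and put $H=h_n^2$. We have
$$\hat\sigma_y^2(\check h^2-H)=(\hat Q-Q)-H(\hat\sigma_y^2-\sigma_y^2),\tag{22}$$
$$\|y\|^2-\|\epsilon\|^2-\|\theta\|^2=\sum_j\theta_ja_j^\top(y^j+\epsilon)+\sum_j\theta_j^2(\|a_j\|^2-1).$$
The last sum is $\ll\sqrt n$, and $\hat\sigma_y^2=\|y\|^2/n+O_\prec(n^{-1})$. By Lemma D.4, $\sqrt n$ times (22) equals $W+W_\epsilon+O_\ll(1)$. Here
$$W_\epsilon=-Hn^{-1/2}\sum_i(\epsilon_i^2-\sigma^2),$$
and $W$ is the statistic (14) with $v_0=2\bar u-H(y+\epsilon)$ and $v_1=v_2=\bar u$.

*The variance.* Write $b^d=\sqrt n\hat\beta^d$. By (12), $\pi_k=2\alpha_kb^d/\zeta_k+O_\ll(\sqrt n)$ for $k=L,R$. The null fit has $\pi=-H\theta$. The oracle fit does not contribute to the last term of $\hat\Gamma$, because its $w$ vanishes. By (12) and (15),
$$\theta^\top(b^d-\theta)=\sum_k\alpha_k\theta^\top w_k+u^\top A\theta\prec\sqrt n .$$
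Hence $\langle b^d,w_k\rangle/n=\hat d_k+O_\ll(1)$. Up to $O_\ll(1)$, we obtain
$$\hat\Gamma=Q\Big\{4\hat\tau^2-4H\frac{u^\top(y+\epsilon)}n+H^2(Q+4\sigma^2)\Big\}+2\delta\hat\tau^4+\frac4n\Big\|\sum_k\frac{\alpha_k\hat d_k}{\zeta_k}V_k\Big\|_F^2-4HQ\frac{u^\top A\theta}n+H^2Q^2 .$$
Also, $\operatorname{Var}(y_i^2)=2Q^2+4Q\sigma^2+\operatorname{Var}(\epsilon_i^2)+O(\sum_j\beta_j^4)$. Using $A\theta+\epsilon=y$ and comparing with (1), we find
$$\sigma_y^4\,\hat v=\hat\Gamma+\operatorname{Var}W_\epsilon+o_P(1).$$
By Lemma D.1(b), $\hat\Gamma=\bar\Gamma+O_\ll(1)$ for a bounded deterministic sequence $\bar\Gamma$.

*Nondegeneracy.* Lemma D.6 with $\phi(x)=x$ gives $\mathbb EW^2=\bar\Gamma+o(1)$. Put
$$W_0=n^{-1/2}\sum_j\{(a_j^\top\epsilon)^2-\|\epsilon\|^2/n\}.$$
Then $\mathbb EW_0^2=2\delta\sigma^4+o(1)$. Since $E_jT_j=0$, only diagonal terms contribute to $\mathbb E[WW_0]$. By Lemma B.6(b),
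$$\mathbb E[WW_0]=2\delta\,\mathbb E(\bar u^\top\epsilon/n)^2+o(1)=2\delta\sigma^4+o(1).$$
Cauchy–Schwarz gives $\bar\Gamma\ge2\delta\sigma^4-o(1)$.

*The limit.* Fix $s'$, and let $\chi(s)=\mathbb E\exp(\mathrm isW+\mathrm is'W_\epsilon)$. Lemma D.6 gives $\chi'(s)=-s\bar\Gamma\chi(s)+o(1)$, uniformly for bounded $s$. Hence
$$\chi(s)=e^{-\bar\Gamma s^2/2}\,\mathbb Ee^{\mathrm is'W_\epsilon}+o(1).$$
The variable $W_\epsilon$ is a normalized sum of independent terms with bounded moments. So its characteristic function is $\exp(-s'^2\operatorname{Var}W_\epsilon/2)+o(1)$. This proves part (ii) along every deterministic sequence, and hence uniformly in $\omega$.

The argument used $H$ only through (22) and its boundedness. It therefore also covers the added-noise modification described after Theorem 4.2.

### D.4 Uniform control over the tuning parameters

Let $\|\omega-\omega'\|=d$, where $n^{-1/2}\le d\le1$. By (9) and (11) with $\eta=d^{2/3}$,
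$$|\bar\zeta_k-\bar\zeta_k'|\le Cd^{2/3},\qquad\big\|\,\|V_k-V_k'\|_F\big\|_{L^q}\le C_q\sqrt n\,d^{1/3}.\tag{23}$$
The increment $Z=W_\omega-W_{\omega'}$ has the form (14), with $v_1=\bar u-\bar u'$, $v_0=2v_1$ and $v_2=\bar u+\bar u'$.

By Lemma B.7, the first two terms of its $\hat\Gamma$ are at most $Cd^{4/3}$ w.o.p. Up to $O_\ll(1)$, the third term is $\Xi(\omega,\omega)-2\Xi(\omega,\omega')+\Xi(\omega',\omega')$, where
$$\Xi(\omega,\omega')=4\sum_{k,l\in\{L,R\}}\frac{\alpha_k\alpha_l'}{\bar\zeta_k\bar\zeta_l'}\;\frac{\langle b^d,w_l'\rangle}n\;\frac{\langle b'^d,w_k\rangle}n\;\frac{\operatorname{tr}(V_kV_l')}n .$$
Every factor is bounded by a constant w.o.p. So Lemma B.7 and (23) give $\|\hat\Gamma\|_{L^{12}}\le C(d^{1/3}+n^{-c})$. Lemma D.6 with $\phi(x)=x^{23}$ and Hölder's inequality yield
$$\mathbb EZ^{24}\le23\|\hat\Gamma\|_{L^{12}}(\mathbb EZ^{24})^{11/12}+Cn^{-c}.$$
Consequently, there is $c_3>0$ such that $\mathbb EZ^{24}\le Cd^4$ for $d\ge n^{-c_3}$.

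The exponent $4$ exceeds the dimension $3$ of $\Omega$. By chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4), $W_\omega$ is therefore asymptotically equicontinuous on a grid of mesh $n^{-c_3}$. We transfer this property in three steps.

1. Lemma D.5(c) and a union bound extend it to a grid of mesh $n^{-3}$.
2. On that grid, Lemma D.4 replaces $W_\omega$ by $\sqrt n(\hat Q_\omega-Q)$.
3. By (17) and Lemma D.1(c), the latter process varies by $O_\prec(n^{-1/2})$ between grid points.

Thus, for every $\eta>0$,
$$\lim_{d\to0}\limsup_n\ \mathbb P\Big(\sup_{\|\omega-\omega'\|\le d}\sqrt n\,|\hat Q_\omega-\hat Q_{\omega'}|>\eta\Big)=0.\tag{24}$$
Lemma D.6 also gives $\mathbb EW_\omega^2\le C$. Together with (24), this proves part (i).

Now let $\hat\omega$ be stable. Condition on $\omega_n$ and apply Section D.3. By (24), $\sqrt n(\check h^2_{\hat\omega}-\check h^2_{\omega_n})=o_P(1)$. By Lemma B.7 and (9), applied at $\omega_n$, we have $\hat v_{\hat\omega}-\hat v_{\omega_n}=o_P(1)$. This proves part (ii).

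### D.5 Stability of the tuning rules

By Lemma D.1(b) and (17), $\sup_\Omega|\hat\tau^2_\omega-\bar\tau_n^2(\omega)|\le n^{-1/9}$ w.o.p. This immediately gives the claim for the HEDE rule.

For the tilted rule, put $\varrho=3n^{-1/9}$ and
$$M(x)=\inf_{\omega\in\Omega_n}\{\bar\tau_n^2(\omega)+\langle x,\omega\rangle\}.$$
The function $M$ is $C$-Lipschitz. W.o.p., $\hat\omega$ attains $M(U)$ within $\varrho$. Every point $\omega$ with this property satisfies, for each coordinate $i$ and each $s>0$,
$$M(U+se_i)-M(U)-\varrho\ \le\ s\,\omega_i\ \le\ M(U)-M(U-se_i)+\varrho .$$
When we integrate $2M(U)-M(U+se_i)-M(U-se_i)$ over $U_i$, only boundary terms remain. Its mean is therefore at most $Cs^2n^{1/10}$.

So the set of $\varrho$-minimizers has expected diameter at most $C(\varrho/s+sn^{1/10})$. This tends to zero for $s=(\varrho n^{-1/10})^{1/2}$. Take $\omega_n$ to be any $\varrho$-minimizer chosen as a measurable function of $U$. This proves part (iii). ∎

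## E Robustness under Covariance Estimation: Proof of Theorem 4.5

Put $A=Z/\sqrt n$ and $A'=A\Sigma^{1/2}\hat\Sigma^{-1/2}$, so that $\|A'-A\|=o_P(1)$. Primes denote fits computed with $A'$. By Theorem 4.1 and its proof, it suffices to show, uniformly in $\lambda$, that
$$\|b'-b\|+\|r'-r\|=o_P(\sqrt n),\qquad\zeta'-\zeta=o_P(1).$$
For the ridge, this follows from the resolvent identity.

For the Lasso, Proposition 4.3 holds for $A'$ with constant $\kappa/2$, with probability tending to one. So $\|b'\|\le C\sqrt n$, as in Lemma B.1. The two objective functions differ by $o_P(n)$ on this ball. The excess of the original objective at $b'$ is at least $\frac12\|A(b'-b)\|^2$. Hence $\|r'-r\|+\|z'-z\|=o_P(\sqrt n)$.

Fix a small $\eta$, and take a grid of penalties with mesh $\eta^2$. Lemma B.7 gives
$$\sup_\lambda N(\eta)\le\max_{\text{grid}}N(2\eta)+Cn\eta^2 .$$
By (9) with $q=4$, the right side has mean at most $Cn\sqrt\eta$.

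Now $|S'\setminus S|\le N(\eta)+\|z'-z\|^2/\eta^2$. Since $\eta$ is arbitrary, $|S'\setminus S|=o_P(n)$. Proposition 4.3 then gives $\|b'-b\|=o_P(\sqrt n)$, and (5) gives $|S'\triangle S|=o_P(n)$. ∎

## F Auxiliary Lemmas

We use five classical inequalities. Throughout, $q\ge2$ and the constants do not depend on the dimension.

**(F1)** *Burkholder.* Martingale differences satisfy $\|\sum_iD_i\|_{L^q}^2\le C_q\sum_i\|D_i\|_{L^q}^2$. In particular, a function of independent variables satisfies $\|F-\mathbb EF\|_{L^q}^2\le C_q\sum_i\|\Delta_iF\|_{L^q}^2$.

**(F2)** *Boucheron et al. (2005, Theorem 2).* Let $F^{(i)}$ be $F$ with its $i$th independent argument resampled. Then $\|F-\mathbb EF\|_{L^q}\le C_q\|(\sum_i(F-F^{(i)})^2)^{1/2}\|_{L^q}$.

**(F3)** *Talagrand (1995).* A convex $L$-Lipschitz function of independent variables bounded by $B$ deviates from its median by more than $t$ with probability at most $4\exp\{-t^2/(16L^2B^2)\}$.

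**(F4)** *Berry–Esseen.* Let $Z_i$ be independent and standardized, with bounded third absolute moments. The distribution function of $\sum_iv_iZ_i/\|v\|$ is uniformly within $C\|v\|_\infty/\|v\|$ of the standard normal one.

**(F5)** *Meyer (see Nualart, 2006, Section 1.5).* Let $g\sim N(0,I_n)$, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Then
$$\|g^\top F(g)-\operatorname{div}F(g)\|_{L^q}\le C_q\big\|\,\|F(g)\|+\|DF(g)\|_F\big\|_{L^q}.$$

The last lemma is a weighted form of the dyadic argument of Bousquet et al. (2020).

**Lemma F.1.** *Consider $O(n)$ independent random elements, with operators $E_j$ and $\Delta_j$ as above. Let $m_j\ge1$ be deterministic, with $\sum_jm_j^2\le Cn$. Suppose that $E_jT_j=0$, that $T_j\prec sm_j$, and that $\Delta_iT_j\prec sm_im_j/\sqrt n$ for $i\ne j$. Then $\sum_jT_j\prec s\sqrt n$.*

*Proof.* Arrange the indices in a binary tree of depth $O(\log n)$. For a block $B$ of the tree, let $B'$ be its sibling, and let $E_B$ integrate the variables in $B$. Telescoping over the blocks that contain $j$, other than the root, gives
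$$T_j=E_{\{j\}^c}T_j+\sum_{B\ni j}E_{B\setminus j}(1-E_{B'})T_j .$$
The first terms are conditionally independent and centered. By (F1), their sum is $\prec s\sqrt n$.

Fix a block $B$. Given the variables outside $B$, its terms are independent and centered. Two applications of (F1) yield
$$\Big\|\sum_{j\in B}E_{B\setminus j}(1-E_{B'})T_j\Big\|_{L^q}\le C_q\Big(\sum_{j\in B,\,i\in B'}\|\Delta_iT_j\|_{L^q}^2\Big)^{1/2}\le C_{q,\nu}\,\frac{n^\nu s}{\sqrt n}\sum_{i\in B\cup B'}m_i^2 .$$
Each level of the tree therefore contributes at most $C_{q,\nu}n^\nu s\sqrt n$. There are $O(\log n)$ levels, and $q$ and $\nu$ are arbitrary. ∎
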